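\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\R}{\mathbb R}
\newcommand{\bx}{\bar x}
\newcommand{\by}{\bar y}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\rg}{rg}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\ord}{ord}

\title{Lyusternik--Graves Theorem for H\"older Metric Regularity\\ under Dominated Perturbations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For orders $q<1$, the H\"older Lyusternik--Graves theorem of He--Ng and Cuong admits only locally constant perturbations on a normed space. The paper extends it to perturbations dominated by the linear modulus of regularity at nearby points of the graph. In Banach spaces, H\"older metric regularity of order $q>1/3$ survives every $C^3$ perturbation whose derivative is bounded by a fixed fraction of that modulus. For each $q<1/3$ this fails, even for polynomials on $\R^3$. For a general order, it suffices to dominate $k$ derivatives, where $2k-1<1/q\le 2k+1$, and none of the $k$ conditions can be omitted. Cuong's estimate and its higher-order counterpart are shown to be attained.
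\end{abstract}

\section{Introduction}\label{S1}

Constraint systems, variational inequalities and optimality conditions can all be written as a generalized equation
\[
F(x)\ni y
\]
with a set-valued mapping $F:X\rightrightarrows Y$; cf.\ \cite{DR,Iof17}. Metric regularity bounds the distance to the solution set by a multiple of the residual. At a degenerate solution such a bound fails, but a power of the residual often still works.

\begin{definition}
Let $X,Y$ be metric spaces, $F:X\rightrightarrows Y$, $(\bx,\by)\in\gph F$, and $q\in(0,1]$. We call $F$ metrically regular of order $q$ at $(\bx,\by)$ if, for some $\tau>0$,
\[
\tau\, d(x,F^{-1}(y))\le d^q(y,F(x))\quad\text{for all $(x,y)$ near $(\bx,\by)$.}
\]
The supremum of such $\tau$ is denoted by $\rg^qF(\bx,\by)$; it is $0$ if there are none.
\end{definition}

\begin{definition}
For $f:X\to Y$, let $\lip^qf(\bx)$ be the infimum of all $\mu>0$ such that $d^q(f(x),f(x'))\le\mu\, d(x,x')$ for all $x,x'$ near $\bx$.
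\end{definition}

The superscript is dropped when $q=1$. In that case the next statement is the extended Lyusternik--Graves theorem \cite{DMO,DR,Iof17}. Dontchev \cite{Don} asked for a H\"older version. One was obtained by He and Ng \cite{HN}, and the form below is the main theorem of Cuong \cite{Cuo}.

\begin{theorem}[\cite{Cuo}]\label{T1}
Let $X$ be a complete metric space, $Y$ a linear space with a shift-invariant metric, and $q\in(0,1]$. If the graph of $F:X\rightrightarrows Y$ is closed near $(\bx,\by)\in\gph F$, and $f:X\to Y$ satisfies $f(\bx)=0$ and $\lip^qf(\bx)<+\infty$, then
\begin{equation}\label{old}
\rg^q(F+f)(\bx,\by)\ge\rg^qF(\bx,\by)-\lip^qf(\bx).
\end{equation}
\end{theorem}

Suppose that $X$ is normed and $q<1$. Cutting a short segment $[x,x']$ into $n$ equal parts gives $d(f(x),f(x'))\le n^{1-1/q}(\mu\|x-x'\|)^{1/q}$ for every $n$. Hence $f$ is constant near $\bx$, and Theorem~\ref{T1} covers no genuine perturbation. Nor is it enough for $f$ to be smooth and flat. The mapping $F(x_1,x_2)=(x_1,x_2^3)$ is regular of order $1/3$ at the origin, but after adding $(0,-x_2\exp(-1/x_1^2))$ it is not open on any neighbourhood of the origin.

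We therefore measure $f$ against $F$. The basic assumption is that, for some $\theta\in(0,1)$,
\begin{equation}\label{dom}
\lip f(x)\le\theta\,\rg F(x,y)\quad\text{for all $(x,y)\in\gph F$ near $(\bx,\by)$.}
\end{equation}
The right-hand side involves the \emph{linear} modulus. It may vanish on an arbitrary part of the graph, and no lower bound on it is assumed. The results are the following.
\begin{enumerate}
\item Theorem~\ref{T4} is a perturbation theorem for mappings from a complete metric space to a Banach space. In this setting it contains Theorem~\ref{T1}, and it admits nonconstant perturbations for every $q$. For instance, \eqref{dom} alone preserves regularity of order $q$ when $f$ is quadratic or convex.
\item In Banach spaces, \eqref{dom} preserves regularity of order $q>1/3$ for every $C^3$ perturbation (Corollary~\ref{C5.1}). For every $q<1/3$ there is a polynomial counterexample. For analytic perturbations in finite dimensions, regularity of some positive order always remains (Corollary~\ref{C5.3}).
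\item For every $q$, inequality \eqref{old} holds with $\lip^q$ replaced by a modulus $\lip^q_k$, provided the first $k$ derivatives of $f$ are small relative to suitable powers of $\rg F$ (Theorem~\ref{T5}). One has $\lip_0^q=\lip^q$, whereas $\lip^q_k$ vanishes on all $C^{2k+1}$ mappings if $1/q<2k+1$. The number of conditions and the powers are optimal (Theorem~\ref{T6.1}).
\item Inequality \eqref{old} is attained for every $q$ and every ratio in $[0,1]$ of the two moduli on its right. For $q=1/(2k+1)$, the new inequality is attained by polynomials (Theorem~\ref{T6.2}).
\end{enumerate}

The closest earlier results are those of \cite{HN,Cuo}; see also \cite{Ude} on the stability of covering at a nonlinear rate. Criteria for H\"older regularity are given in \cite{FQ,Iof13}. Roubal \cite[Theorem~4.1]{Rou} has recently treated nonconstant perturbations in finite dimensions. His theorem assumes that the localized inverse images are acyclic and gives an estimate at the fixed base point $\bx$ only. Here the base point varies and no topological assumption is made.

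Some of our tools are borrowed from other areas. Following the homotopy $F+tf$ under a bound on $\nabla f$ relative to $\nabla F$ is the Kuiper--Kuo method of singularity theory; see \cite{Kuo}. Condition (b) of Theorem~\ref{T4} is modelled on the pointwise gradients of Haj{\l}asz \cite{Haj}. The construction in Theorem~\ref{T6.2} adapts the counterexamples of Whitney \cite{Whi} and Kupka \cite{Kup} related to the Morse--Sard theorem.

Section~\ref{S2} fixes the notation and recalls two classical facts. Section~\ref{S3} gives sufficient conditions for regularity and for approximate solvability. The main theorem is proved in Section~\ref{S4} and applied to smooth perturbations in Section~\ref{S5}. Section~\ref{S6} deals with sharpness, and Section~\ref{S7} lists open problems.

\section{Preliminaries}\label{S2}

Throughout, $q\in(0,1]$ and $p:=1/q$. Open and closed balls are written $B_\delta(x)$ and $\overline B_\delta(x)$. Products carry the maximum metric unless another one is specified, and $\inf\emptyset=+\infty$. A set is closed near a point if its intersection with some closed ball around that point is closed. The $j$th Fr\'echet derivative $\nabla^jf(x)$ has the norm of a multilinear mapping. For a $C^1$ mapping, $\lip f(x)=\|\nabla f(x)\|$.

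Regularity will be used in the following form. Let $Y$ be normed and $0<\tau<\rg^qF(\bx,\by)$. Then, for all $(x,y)\in\gph F$ near $(\bx,\by)$ and all $y'$ near $\by$,
\begin{equation}\label{open}
\text{there is an $x'\in F^{-1}(y')$ with }\tau\, d(x,x')\le\|y-y'\|^q .
\end{equation}

We need the Ekeland variational principle \cite{Eke} and the two-point formula of Hermite \cite{Her}.

\begin{lemma}\label{EVP}
Let $Z$ be a complete metric space, $\varphi:Z\to\R$ be continuous and bounded below, $z\in Z$, and $\eps>0$. There is a $\hat z\in Z$ such that $\varphi(\hat z)+\eps d(\hat z,z)\le\varphi(z)$ and $\varphi(\hat z)\le\varphi(z')+\eps d(z',\hat z)$ for all $z'\in Z$.
\end{lemma}

For an integer $k\ge0$, a Banach space $Y$ and $\varphi\in C^k([0,1];Y)$, put
\[
H_k(\varphi):=\sum_{j=0}^kc_j\big((-1)^j\varphi^{(j)}(1)-\varphi^{(j)}(0)\big),\qquad
c_j:=\binom kj\frac{(2k-j)!}{(2k)!}.
\]
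Note that $0<c_j\le1$ and $c_0=1$, and that $c_1=1/2$ if $k\ge1$.

\begin{lemma}\label{Her}
If $\varphi\in C^{2k+1}([0,1];Y)$, then
\[
H_k(\varphi)=\frac{(-1)^k}{(2k)!}\int_0^1t^k(1-t)^k\varphi^{(2k+1)}(t)\,dt .
\]
In particular, $H_k$ vanishes on polynomials of degree at most $2k$.
\end{lemma}

The formula follows from $2k+1$ integrations by parts. We set
\[
\beta_k:=\frac1{(2k)!}\int_0^1t^k(1-t)^k\,dt=\frac{(k!)^2}{(2k)!\,(2k+1)!}.
\]

\section{Sufficient conditions for regularity and approximate solvability}\label{S3}

In this section $X$ is a complete metric space and $Y$ is a Banach space. The first lemma is a variant of known descent criteria; cf.\ \cite{Iof13,Iof17} and \cite[Section~3]{Cuo}. A proof is included for completeness.

\begin{lemma}\label{L3.1}
Let the graph of $G:X\rightrightarrows Y$ be closed near $(\bx,\by)\in\gph G$, and let $\sigma,\gamma>0$. Suppose that, for all $(x,v)\in\gph G$ near $(\bx,\by)$ and all $w\ne v$ near $\by$, there is $(x',v')\in\gph G$ with
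\begin{equation}\label{desc}
\sigma\max\{d(x,x'),\gamma\|v-v'\|\}<\|v-w\|^q-\|v'-w\|^q .
\end{equation}
Then $\rg^qG(\bx,\by)\ge\sigma$.
\end{lemma}

\begin{proof}
Let $d_\gamma$ be the metric given by the maximum in \eqref{desc}, and put $\bar z:=(\bx,\by)$. Choose $\delta>0$ such that $Z:=\{z\in\gph G\mid d_\gamma(z,\bar z)\le\delta\}$ is closed and the assumption applies to all $(x,v)\in Z$ and $w\in B_\delta(\by)\setminus\{v\}$. Choose $\eta\in(0,\delta)$ such that
\[
d_\gamma((x,v),\bar z)+\sigma^{-1}\|v-w\|^q\le\delta\quad\text{for all }x\in B_\eta(\bx),\ v,w\in B_\eta(\by).
\]
Take such $x,v,w$ with $z:=(x,v)\in\gph G$. Apply Lemma~\ref{EVP} on $(Z,d_\gamma)$ to $\varphi(x',v'):=\|v'-w\|^q$ with $\eps:=\sigma$, and let $\hat z=(\hat x,\hat v)$ be the resulting point.

If $\hat v\ne w$, the assumption gives $z'\in\gph G$ with $\sigma d_\gamma(z',\hat z)<\varphi(\hat z)-\varphi(z')$. Then $\sigma d_\gamma(z',z)<\varphi(z)$, so $z'\in Z$, contrary to the choice of $\hat z$. Hence $\hat v=w$, and
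\begin{equation}\label{est}
\sigma\, d(x,G^{-1}(w))\le\|v-w\|^q .
\end{equation}

It remains to remove the restriction on $v$. Choose $\eps_0\in(0,\eta/2)$ with $\sigma\eps_0+\eps_0^q\le(\eta/2)^q$. Let $x\in B_{\eps_0}(\bx)$, $w\in B_{\eps_0}(\by)$ and $v\notin B_\eta(\by)$. Using \eqref{est} for the point $\bar z$, we get
\[
\sigma d(x,G^{-1}(w))\le\sigma\eps_0+\eps_0^q\le\|v-w\|^q.
\]
Thus, for these $x$ and $w$, \eqref{est} holds for every $v\in G(x)$.
\end{proof}

The second lemma follows a solution along the homotopy $F+tg$ while letting the right-hand side drift with speed $m$. The drift allows it to pass through points where linear regularity fails.

\begin{lemma}\label{L3.2}
Let $F:X\rightrightarrows Y$, $(x_0,y_0)\in\gph F$, and $m>0$. Let $r:[0,1]\to\R_+$ be a nondecreasing $C^1$ function with $r(0)=0$, and let $g:X\to Y$ be continuous on $\overline B_{r(1)}(x_0)$. Suppose that the set
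\[
E:=\{(t,u,z)\in[0,1]\times X\times Y\mid z\in F(u)+tg(u),\ d(u,x_0)\le r(t),\ \|z-y_0\|\le mt\}
\]
is closed, and that for every $(t,u,z)\in E$ there is a real number $\lambda$ with
\begin{equation}\label{tang}
0\le\lambda\le\rg(F+tg)(u,z),\qquad\|g(u)\|<m+\lambda r'(t).
\end{equation}
Then $E$ contains a point with $t=1$.
\end{lemma}

\begin{proof}
The set $E$ is complete and contains $(0,x_0,y_0)$. Put $L:=\max\{1,m,\max r'\}$. Lemma~\ref{EVP}, applied to the function $-t$, gives $(t,u,z)\in E$ such that
\begin{equation}\label{max}
2L(t'-t)\le d((t,u,z),(t',u',z'))\quad\text{for all }(t',u',z')\in E.
\end{equation}
Suppose that $t<1$. We shall find $h\in(0,1-t)$, $u'\in X$ and $z'\in F(u')+(t+h)g(u')$ with
\[
d(u,u')\le r(t+h)-r(t),\qquad\|z'-z\|\le mh .
\]
Then $(t+h,u',z')$ belongs to $E$ and lies within distance $Lh$ of $(t,u,z)$, which contradicts \eqref{max}.

If $\|g(u)\|\le m$, take any $h\in(0,1-t)$, $u':=u$ and $z':=z+hg(u)$.

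Let $\|g(u)\|>m$. By \eqref{tang}, $\lambda r'(t)>0$, and some positive multiple $a$ of $g(u)$ satisfies $\|a\|<\lambda r'(t)$ and $\|g(u)-a\|<m$. Fix $\lambda'\in(\|a\|/r'(t),\lambda)$. Apply \eqref{open}, with order $1$, to $F+tg$ at $(u,z)$. For all small $h>0$ we obtain a point $u'$ with
\[
z-ha\in F(u')+tg(u'),\qquad d(u,u')\le h\|a\|/\lambda'\le r(t+h)-r(t).
\]
Put $z':=z+h(g(u')-a)\in F(u')+(t+h)g(u')$. Since $u'\in\overline B_{r(1)}(x_0)$ and $u'\to u$ as $h\downarrow0$, we have $\|g(u')-a\|\le m$ for small $h$, as required.
\end{proof}

\section{The Lyusternik--Graves theorem for dominated perturbations}\label{S4}

In this section and the next, $Y$ is a Banach space, the graph of $F:X\rightrightarrows Y$ is closed near $(\bx,\by)\in\gph F$, and $f:X\to Y$ is continuous near $\bx$ with $f(\bx)=0$.

\begin{theorem}\label{T4}
Let $X$ be a complete metric space, $\theta\in[0,1)$, and $\kappa,\mu\ge0$. Suppose there are a neighbourhood $Z$ of $(\bx,\by)$ in $\gph F$ and a function $\rho:Z\to\R_+$ such that, for all $(x,y),(x',y')\in Z$:
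\begin{enumerate}
\item[\textup{(a)}] if $\rho(x,y)>0$, then $\rho(x,y)\le\rg F(x,y)$ and $\lip f(x)\le\theta\rho(x,y)$;
\item[\textup{(b)}] $\|f(x)-f(x')\|\le\kappa\big(\rho(x,y)+\rho(x',y')\big)d(x,x')+\big(\mu\, d(x,x')\big)^p$.
\end{enumerate}
Put $c:=(1-\theta)^{\kappa/\theta}$, with $c:=e^{-\kappa}$ if $\theta=0$, and $\tau:=c\,\rg^qF(\bx,\by)$. If $\mu<\tau$, then $F+f$ is metrically regular of order $q$ at $(\bx,\by)$, and
\[
\rg^q(F+f)(\bx,\by)\ge s\tau,
\]
where $s$ is the unique root in $(0,1]$ of
\begin{equation}\label{root}
(1-s)^p=\Big(\frac\mu\tau\Big)^p+\frac{p\kappa}{1-\theta}\,s .
\end{equation}
The same is true if \textup{(a)} is replaced by the weaker condition
\begin{enumerate}
\item[\textup{(a$'$)}] $\rg(F+tf)(x,y+tf(x))\ge(1-\theta t)\rho(x,y)$ for all $t\in[0,1]$ and $(x,y)\in Z$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $Z=\gph F\cap[\overline B_\delta(\bx)\times\overline B_\delta(\by)]$. Here $\delta$ is so small that $Z$ is closed, $\gph F$ is closed near each point of $Z$, and $f$ is continuous on $\overline B_\delta(\bx)$. Then (a) implies (a$'$): if $\rho(x,y)>0$, apply Theorem~\ref{T1} with order $1$ at $(x,y)$ to the perturbation $t(f-f(x))$. From now on only (a$'$) and (b) are used.

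On $[0,1]$, the left-hand side of \eqref{root} decreases strictly from $1$ to $0$. The right-hand side is nonnegative, nondecreasing and starts below $1$. So $s$ is well defined. Let $s'\in(0,s)$, and let $\tau'\in(0,\tau)$ be large enough that
\begin{equation}\label{strict}
\Big(\frac\mu{\tau'}\Big)^p+\frac{p\kappa}{1-\theta}\,s'<(1-s')^p .
\end{equation}
The graph of $F+f$ is closed near $(\bx,\by)$. We check the assumption of Lemma~\ref{L3.1} for
\[
G:=F+f,\qquad\sigma:=s'\tau',\qquad\gamma:=q/(2\tau').
\]
The theorem then follows by letting $\tau'\uparrow\tau$ and $s'\uparrow s$.

Let $(x,v)\in\gph G$ be close to $(\bx,\by)$, and let $w\ne v$ be close to $\by$. Put $y:=v-f(x)$ and $\Delta:=\|v-w\|$. We may assume that $(x,y)\in Z$ and $\Delta\le1$.

\medskip\noindent
\emph{Case 1: $(1-\theta)\rho(x,y)>p\sigma\Delta^{1-q}$.}
Choose $\lambda$ strictly between these two numbers. By (a$'$), $\lambda<\rg G(x,v)$. For a small $h\in(0,\Delta)$, put $v':=v+h(w-v)/\Delta$. By \eqref{open}, there is $x'\in G^{-1}(v')$ with $d(x,x')\le h/\lambda$. We have $\sigma/\lambda<q\Delta^{q-1}$ and $\sigma\gamma<q\le q\Delta^{q-1}$. The concavity of $t\mapsto t^q$ now gives
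\[
\sigma\max\{d(x,x'),\gamma h\}<q\Delta^{q-1}h\le\Delta^q-(\Delta-h)^q ,
\]
which is \eqref{desc}.

\medskip\noindent
\emph{Case 2: $(1-\theta)\rho(x,y)\le p\sigma\Delta^{1-q}$.}
We make one step using the H\"older regularity of $F$, and then correct it by Lemma~\ref{L3.2}. Put $R:=\Delta^q/\tau'$. Then $\kappa\rho(x,y)R\le p\kappa s'\Delta/(1-\theta)$. By \eqref{strict}, there is a number $m$ with
\begin{equation}\label{m}
\kappa\rho(x,y)R+(\mu R)^p<m<(1-s')^p\Delta .
\end{equation}
Let $y_0:=w-f(x)$, so that $\|y_0-y\|=\Delta$. Since $\tau'/c<\rg^qF(\bx,\by)$, property \eqref{open} provides $x_0\in F^{-1}(y_0)$ with $d(x,x_0)\le cR$. Define
\[
g:=f-f(x),\qquad D(t):=cR\exp\int_0^t\frac{\kappa\,d\xi}{1-\theta\xi},\qquad r(t):=D(t)-cR .
\]
Then $D(1)=R$ and $(1-\theta t)r'(t)=\kappa D(t)$. Let $E$ be the set in Lemma~\ref{L3.2} for these data.

If $t\in[0,1]$, $d(u,x_0)\le r(t)$ and $\|z-y_0\|\le mt$, then
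\[
d(u,x)\le D(t)\le R,\qquad
\|z-tg(u)-\by\|\le\Delta+\|w-\by\|+2\|f(x)\|+\|f(u)\| .
\]
Recall that $f$ is continuous at $\bx$ and $f(\bx)=0$. Hence, if $(x,v,w)$ is close enough to $(\bx,\by,\by)$, all such points $(u,z-tg(u))$ lie in $B_\delta(\bx)\times B_\delta(\by)$. It follows that $g$ is continuous on $\overline B_{r(1)}(x_0)$, and that the inclusion in the definition of $E$ can be written as $(u,z-tg(u))\in Z$. In particular, $E$ is closed.

Let $(t,u,z)\in E$, $\rho':=\rho(u,z-tg(u))$ and $\lambda:=(1-\theta t)\rho'$. As $g$ and $f$ differ by a constant, (a$'$) gives $\lambda\le\rg(F+tg)(u,z)$. By (b) and \eqref{m},
\[
\|g(u)\|\le\kappa\rho'D(t)+\kappa\rho(x,y)R+(\mu R)^p<\lambda r'(t)+m .
\]
Lemma~\ref{L3.2} therefore yields a point $(1,x',z)\in E$. Put $v':=z+f(x)\in G(x')$. Then $d(x,x')\le R$ and $\|v'-w\|=\|z-y_0\|\le m$. Moreover, $\gamma\|v-v'\|\le2\gamma\Delta\le R$. By \eqref{m},
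\[
\sigma\max\{d(x,x'),\gamma\|v-v'\|\}\le\sigma R=s'\Delta^q<\Delta^q-m^q ,
\]
and \eqref{desc} holds in this case too.
\end{proof}

\begin{remark}
\begin{enumerate}
\item Take $\rho\equiv0$, $\theta=\kappa=0$ and $\mu>\lip^qf(\bx)$. Then (a) is void, (b) holds, and $s\tau=\rg^qF(\bx,\by)-\mu$. For a Banach space $Y$, Theorem~\ref{T1} is thus the case $\rho\equiv0$ of Theorem~\ref{T4}.
\item When $\rho\not\equiv0$, the norm on $Y$ cannot be replaced by a complete shift-invariant metric. Let $Y$ be the space of real formal power series with $d_Y(y,y'):=2^{-\ord(y-y')}$. Let $X$ be the same set with the metric $d_Y^2$, and let $F$ be the identity. All moduli of regularity of $F$ are infinite. If $x$ has order $n$, let $-f(x)$ be the sum of the terms of $x$ of degree at most $n^2$, and put $\rho(x,x):=4^{n^2}$. Set $f(0):=0$ and $\rho(0,0):=0$. For $x\ne0$, $f$ is constant on the open ball with centre $x$ and radius $1/\rho(x,x)$. So (a) and (b) hold with $\theta=\mu=0$ and $\kappa=1$. However, $\ord(x+f(x))>n^2$, so $F+f$ is not regular of any order at $(0,0)$.
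\end{enumerate}
\end{remark}

\begin{corollary}\label{C4}
Let $X$ be a Banach space and let \eqref{dom} hold with $\theta\in(0,1)$. Suppose that $f$ is a polynomial of degree at most two, or that $Y=\R^n$ with the maximum norm and $f$ has convex components. Then, for every $q\in(0,1]$,
\[
\rg^q(F+f)(\bx,\by)\ge q(1-\theta)^2\,\rg^qF(\bx,\by).
\]
\end{corollary}

\begin{proof}
We may assume that $\rg^qF(\bx,\by)>0$. Near $\bx$, the mapping $f$ is Lipschitz and
\[
\|f(x)-f(x')\|\le\max\{\lip f(x),\lip f(x')\}\|x-x'\|.
\]
This follows from the convexity of $\|\nabla f\|$ in the first case, and from the subgradient inequality in the second. Apply Theorem~\ref{T4} with $\rho(x,y):=\lip f(x)/\theta$, $\kappa:=\theta$ and $\mu:=0$. Then $c=1-\theta$. Since $(1-s)^p\ge1-ps$, equation \eqref{root} gives $s\ge q(1-\theta)$.
\end{proof}

\section{Smooth perturbations}\label{S5}

Let $X$ now be a Banach space, and let $f$ be of class $C^k$ near $\bx$ for an integer $k\ge0$. Put $\varphi_{x,x'}(t):=f(x+t(x'-x))$.

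\begin{definition}
The modulus $\lip_k^qf(\bx)$ is the infimum of all $\mu>0$ such that
\[
\|H_k(\varphi_{x,x'})\|^q\le\mu\|x-x'\|\quad\text{for all $x,x'$ near $\bx$.}
\]
\end{definition}

Thus $\lip^q_0=\lip^q$, while $\lip_1^q$ measures the error of the trapezoidal rule,
\[
f(x')-f(x)-\tfrac12\big(\nabla f(x)+\nabla f(x')\big)(x'-x).
\]
For $1/q<2k+1$, smoothness alone makes the modulus vanish.

\begin{lemma}\label{L5}
\begin{enumerate}
\item Let $f$ be of class $C^{2k+1}$ near $\bx$. If $p<2k+1$, then $\lip_k^qf(\bx)=0$. If $p=2k+1$, then $\lip_k^qf(\bx)\le(\beta_k\|\nabla^{2k+1}f(\bx)\|)^q$.
\item Let $k\le l\le2k$ and $l\le p$. If $f$ is of class $C^l$ near $\bx$ and $\|\nabla^lf(x)-\nabla^lf(x')\|=o(\|x-x'\|^{p-l})$ as $x,x'\to\bx$, then $\lip_k^qf(\bx)=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from Lemma~\ref{Her}. For (ii), let $\psi$ be $\varphi_{x,x'}$ minus its Taylor polynomial of degree $l$ at $0$. Then $H_k(\varphi_{x,x'})=H_k(\psi)$. For $0\le j\le l$ we have $\max\|\psi^{(j)}\|\le\max\|\psi^{(l)}\|=o(\|x-x'\|^p)$.
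\end{proof}

Suppose that $k<p$. For $1\le j\le k$, put $\alpha_j:=(p-j)/(p-1)\in(0,1]$. Let $\theta_j$ be the infimum of all $\theta>0$ such that
\begin{equation}\label{domj}
\|\nabla^jf(x)\|\le\theta\,\big(\rg F(x,y)\big)^{\alpha_j}\quad\text{for all $(x,y)\in\gph F$ near $(\bx,\by)$.}
\end{equation}
For $j=1$ this is \eqref{dom}. If $k=0$, we set $\theta_1:=0$.

\begin{theorem}\label{T5}
Let $0\le k<p$, $\theta_1<1$, and $\theta_j=0$ for $2\le j\le k$. Suppose that
\[
\lip_k^qf(\bx)<\tau:=\sqrt{1-\theta_1}\,\rg^qF(\bx,\by).
\]
Then $\rg^q(F+f)(\bx,\by)\ge s\tau>0$, where $s\in(0,1]$ solves
\begin{equation}\label{root2}
(1-s)^p=\Big(\frac{\lip_k^qf(\bx)}\tau\Big)^p+\frac{p\,\theta_1}{2(1-\theta_1)}\,s .
\end{equation}
In particular, if $\theta_1=0$, then
\begin{equation}\label{new}
\rg^q(F+f)(\bx,\by)\ge\rg^qF(\bx,\by)-\lip_k^qf(\bx).
\end{equation}
\end{theorem}

\begin{proof}
The case $k=0$ is Theorem~\ref{T1}, so let $k\ge1$. Take $\theta\in(\theta_1,1)$, $\mu_0>\lip_k^qf(\bx)$ and $\eps>0$. Let $\rho(x)$ be the largest of the numbers
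\[
\|\nabla f(x)\|/\theta\qquad\text{and}\qquad\big(\|\nabla^jf(x)\|/\eps\big)^{1/\alpha_j},\quad2\le j\le k .
\]
By \eqref{domj}, $\rho(x)\le\rg F(x,y)$ for $(x,y)\in\gph F$ near $(\bx,\by)$. Also $\lip f(x)\le\theta\rho(x)$. Thus condition (a) of Theorem~\ref{T4} holds.

Let $h:=\|x-x'\|$ and $2\le j\le k$. Since $\alpha_j+p(1-\alpha_j)=j$, we have
\[
\|\nabla^jf(x)\|h^j\le\eps\,(\rho(x)h)^{\alpha_j}(h^p)^{1-\alpha_j}\le\eps\,(\rho(x)h+h^p),
\]
and likewise at $x'$. By the definition of $H_k$, for $x,x'$ near $\bx$,
\begin{align*}
\|f(x)-f(x')\|&\le(\mu_0h)^p+\sum_{j=1}^kc_j\big(\|\nabla^jf(x)\|+\|\nabla^jf(x')\|\big)h^j\\
&\le\Big(\frac\theta2+k\eps\Big)\big(\rho(x)+\rho(x')\big)h+(\mu_0^p+2k\eps)h^p .
\end{align*}
This is (b) with $\kappa:=\theta/2+k\eps$ and $\mu:=(\mu_0^p+2k\eps)^q$.

Let first $\eps\downarrow0$, and then $\theta\downarrow\theta_1$ and $\mu_0\downarrow\lip_k^qf(\bx)$. The constant $c$ tends to $\sqrt{1-\theta_1}$, so Theorem~\ref{T4} eventually applies. The root of \eqref{root} tends to that of \eqref{root2}, which proves the assertion.
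\end{proof}

For $k=1$, the only domination condition is \eqref{dom}.

\begin{corollary}\label{C5.1}
Let \eqref{dom} hold with $\theta\in(0,1)$. Suppose that $1/3<q<1$ and $f$ is $C^3$ near $\bx$, or that $1/2\le q<1$ and $f$ is $C^2$ near $\bx$. Then
\[
\rg^q(F+f)(\bx,\by)\ge q(1-\theta)^{3/2}\,\rg^qF(\bx,\by).
\]
If $q=1/3$ and $f$ is $C^3$ near $\bx$, then $F+f$ is regular of order $q$ at $(\bx,\by)$ provided that
\[
\|\nabla^3f(\bx)\|<12(1-\theta)^{3/2}\big(\rg^qF(\bx,\by)\big)^3.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{L5}, $H_1(\varphi_{x,x'})$ is $O(\|x-x'\|^3)$ for $f\in C^3$ and $o(\|x-x'\|^2)$ for $f\in C^2$. So $\lip_1^qf(\bx)=0$ in the first two cases. Then \eqref{root2} and $(1-s)^p\ge1-ps$ give $s\ge q(1-\theta)$. For the last assertion, use Lemma~\ref{L5}(i) and $\beta_1=1/12$.
\end{proof}

\begin{corollary}\label{C5.2}
Let $1\le k<p$, $\theta_1=\dots=\theta_k=0$ and $\lip_k^qf(\bx)=0$. Then
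\[
\rg^q(F+f)(\bx,\by)=\rg^qF(\bx,\by).
\]
\end{corollary}

\begin{proof}
One inequality follows from \eqref{new}. By Theorem~\ref{T1} with order $1$, we have $\rg(F+f)(x,y+f(x))\ge\frac12\rg F(x,y)$ for $(x,y)\in\gph F$ near $(\bx,\by)$. Hence the assumptions also hold for the pair $F+f$, $-f$, which gives the other inequality.
\end{proof}

\begin{remark}
Corollary~\ref{C5.2} is the higher-order counterpart of the invariance under strict approximations in \cite[Section~4]{Cuo}. As an illustration, let $F(z)=z^n$ on $\mathbb C=\R^2$, with $n\ge2$, $q=1/n$ and $k=\lfloor n/2\rfloor$. Then $\rg F(z,z^n)=n|z|^{n-1}$, and $\theta_j=0$ means that $\nabla^jf(z)=o(|z|^{n-j})$. The corollary applies to every $C^n$ mapping whose $n$-jet at $0$ vanishes. The choice $n=2$, $f=-F$ shows that $\theta_1=1$ cannot be allowed in Theorem~\ref{T5}.
\end{remark}

For analytic perturbations, \eqref{dom} alone preserves H\"older regularity, possibly with a smaller order. The proof uses Theorem~\ref{T4} with a new metric on $X$.

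\begin{corollary}\label{C5.3}
Let $F$ be regular of order $q$ at $(\bx,\by)$, let $f$ be $C^1$ near $\bx$, and let \eqref{dom} hold with $\theta\in(0,1)$. Suppose that, for some $C>0$ and $\nu\in(0,1)$,
\begin{equation}\label{Loj}
\|f(x)\|^\nu\le C\|\nabla f(x)\|\quad\text{for all $x$ near $\bx$.}
\end{equation}
Then $F+f$ is regular of order $q(1-\nu)$ at $(\bx,\by)$.
\end{corollary}

If $X$ and $Y$ are finite dimensional and $f$ is real analytic, then \eqref{Loj} always holds. It is the {\L}ojasiewicz gradient inequality \cite{Loj} applied to the components of $f$.

\begin{proof}
Put $J(v):=v/\|v\|^\nu$ and $J(0):=0$. Let $v\ne0$ and $\|v\|\ge\|v'\|$. The vector $\|v\|^\nu(J(v)-J(v'))-(v-v')$ has norm $\|v\|^\nu\|v'\|^{1-\nu}-\|v'\|$, which is at most $\nu\|v-v'\|$. Hence
\begin{equation}\label{J}
(1-\nu)\|v-v'\|\le\|v\|^\nu\|J(v)-J(v')\|\le2\|v-v'\| .
\end{equation}
In particular, $\|J(v)-J(v')\|\le4\|v-v'\|^{1-\nu}$.

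Restrict $F$ and $f$ to a closed ball around $\bx$ on which $f$ is Lipschitz. This does not change the moduli at interior points. Give the ball the metric
\[
d'(x,x'):=\|x-x'\|+\|J(f(x))-J(f(x'))\| .
\]
For some $L$, we have $\|x-x'\|\le d'(x,x')\le L\|x-x'\|^{1-\nu}$. So $d'$ is complete and defines the same topology, and $F$ is regular of order $q(1-\nu)$ with respect to $d'$.

Let $(x,y)\in\gph F$ be near $(\bx,\by)$, with $f(x)\ne0$, and let $t\in[0,1]$. By \eqref{dom} and Theorem~\ref{T1}, $\rg(F+tf)(x,y+tf(x))\ge(1-\theta)\|\nabla f(x)\|$ with respect to the norm. By \eqref{J} and \eqref{Loj},
\[
\limsup_{u,u'\to x,\ u\ne u'}\frac{d'(u,u')}{\|u-u'\|}\le1+\frac{2\|\nabla f(x)\|}{\|f(x)\|^\nu}\le(C+2)\frac{\|\nabla f(x)\|}{\|f(x)\|^\nu}.
\]
With respect to $d'$, the same modulus is therefore at least
\[
\rho(x):=\frac{1-\theta}{C+2}\,\|f(x)\|^\nu.
\]
This bound is trivial if $f(x)=0$. Thus (a$'$) holds for $d'$, with $0$ in place of $\theta$. By the left inequality in \eqref{J}, condition (b) holds with $\mu=0$ and $\kappa=(C+2)/((1-\theta)(1-\nu))$. Theorem~\ref{T4} gives regularity of order $q(1-\nu)$ with respect to $d'$, and hence with respect to the norm.
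\end{proof}

\section{Sharpness of the assumptions and estimates}\label{S6}

Given $q<1$, let $k\ge1$ be the integer with $2k-1<p\le2k+1$. The first theorem shows that none of the $k$ domination conditions in Theorem~\ref{T5} can be dropped, and that none of the exponents $\alpha_j$ can be lowered.

\begin{theorem}\label{T6.1}
Let $k\ge1$, $2k-1<p\le2k+1$, $i\in\{1,\dots,k\}$ and $0<\alpha<\alpha_i$. There are a mapping $F:\R^3\rightrightarrows\R$ with closed graph containing $(0,0)$ and a polynomial $f:\R^3\to\R$ with $f(0)=0$ such that:
\begin{enumerate}
\item $\rg^qF(0,0)\ge1$ and $\lip_k^qf(0)=0$;
\item $\theta_j=0$ for all $j\in\{1,\dots,k\}\setminus\{i\}$, and also for $j=i$ if $\alpha_i$ is replaced by $\alpha$ in \eqref{domj};
\item $\rg^q(F+f)(0,0)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Hermite interpolation of the derivative, there is a polynomial $Q$ of degree at most $2k$ with $Q^{(j)}(0)=\delta_{ij}$ and $Q^{(j)}(1)=0$ for $1\le j\le k$. Lemma~\ref{Her} gives $Q(1)-Q(0)=c_i$. Put
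\[
P(t):=\frac{Q(t)-Q(1-t)+c_i}{2c_i}.
\]
Then $\deg P\le2k-1$, $P(0)=0$ and $P(1)=1$. Moreover, $P^{(j)}(0)=P^{(j)}(1)=0$ for $j\in\{1,\dots,k\}\setminus\{i\}$.

For an integer $N\ge3$, let $M$ be the integer with $Np-1\le M<Np$. As $p>2k-1$, we can fix $N$ so large that
\[
M-N(2k-1)>2k+1,\qquad N(p-i)-1>N(p-1)\alpha .
\]
Then
\[
f(x):=-x_1^M\,P(x_2/x_1^N)
\]
is a polynomial all of whose monomials have degree greater than $2k+1$. By Lemma~\ref{L5}(i), $\lip_k^qf(0)=0$. Give $\R^3$ the maximum norm, and define
\begin{align*}
A&:=\{x\mid x_1,x_3\ge0,\ x_2=0\},&\phi_A(x)&:=x_1^{N(p-1)}x_3,\\
B&:=\{x\mid x_1,x_3\ge0,\ x_2=x_1^N\},&\phi_B(x)&:=x_1^{N(p-1)}x_3+x_3^p .
\end{align*}
Let $\gph F$ be the union of the closed sets
\[
\{(x,y)\mid x\in A,\ y\le\phi_A(x)\}\quad\text{and}\quad\{(x,y)\mid x\in B,\ y\le\phi_B(x)\}.
\]
Note that $f=0$ on $A$ and $f=-x_1^M$ on $B$.

(i) Let $(x,y)\in\gph F$ and $r>0$. It suffices to find a point of $F^{-1}(y+r^p)$ within distance $r$ of $x$. If $(x,y)$ belongs to the second set, take $(x_1,x_2,x_3+r)$. The same point works if $(x,y)$ belongs to the first set and $r\le x_1^N$. In the remaining case, take $(x_1,x_1^N,x_3+r)\in B$. Hence $\rg^qF(0,0)\ge1$.

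(ii) Both $\phi_A$ and $\phi_B$ increase in $x_3$ at a rate of at least $x_1^{N(p-1)}$. Hence, on $\gph F$,
\begin{equation}\label{lower}
\rg F(x,y)\ge x_1^{N(p-1)},\qquad\big(\rg F(x,y)\big)^{\alpha_j}\ge x_1^{N(p-j)} .
\end{equation}
At points of $A\cup B$ with $x_1=0$, all derivatives of $f$ of order at most $k$ vanish. On the rest of $A\cup B$, we have $\partial_1^a\partial_2^bf=O(x_1^{M-a-Nb})$ as $x_1\downarrow0$. If $a+b=j$ and $a\ge1$, then
\[
M-a-Nb\ge M-1-N(j-1)\ge N(p-j)+1.
\]
The remaining derivative of order $j$ is
\[
\partial_2^jf=-x_1^{M-Nj}P^{(j)}(x_2/x_1^N).
\]
It vanishes on $A\cup B$ if $j\ne i$, and it is $O(x_1^{N(p-i)-1})$ if $j=i$. So, on $\dom F$, we have $\nabla^jf=o(x_1^{N(p-j)})$ for $j\ne i$, and $\nabla^if=o(x_1^{N(p-1)\alpha})$. Together with \eqref{lower}, this proves (ii).

(iii) For a small $\xi>0$, put
\[
x:=(\xi,0,0),\qquad r:=(\xi/2)^{Mq},\qquad w:=2(2\xi)^{N(p-1)}r .
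\]
We have $r\le\xi/2$ because $Mq>1$. Let $u\in A\cup B$ and $\|u-x\|\le r$. Then $\xi/2\le u_1\le2\xi$ and $u_3^p\le r^p\le u_1^M$. Hence every element of $(F+f)(u)$ is at most $u_1^{N(p-1)}u_3\le w/2$. It follows that
\[
d(x,(F+f)^{-1}(w))\ge r,\qquad d(w,(F+f)(x))=w.
\]
Since $Mq<N$, we have $w/r^p=2\big((2\xi)^N/r\big)^{p-1}\to0$ as $\xi\downarrow0$. Thus $\rg^q(F+f)(0,0)=0$.
\end{proof}

\begin{remark}
If $q<1/3$, then $k\ge2$ and we may take $i=2$. Condition \eqref{dom} then holds for every $\theta>0$, yet a polynomial destroys regularity of order $q$. So the threshold $1/3$ in Corollary~\ref{C5.1} is exact, and some loss of order in Corollary~\ref{C5.3} is unavoidable. In this example the linear moduli of $F$ and $F+f$ at corresponding points agree up to a factor tending to $1$. Consequently, regularity of order $q$ is not determined by the size of the linear moduli.
\end{remark}

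\begin{theorem}\label{T6.2}
Let $q\in(0,1]$ and $\mu\in[0,1]$.
\begin{enumerate}
\item There are data as in Theorem~\ref{T1}, with $X$ a closed subset of $\ell_1$ and $Y=\ell_1$, such that
\[
\rg^qF(0,0)=1,\qquad\lip^qf(0)=\mu,\qquad\rg^q(F+f)(0,0)=1-\mu .
\]
\item Let $p=2k+1$. There are $F:\ell_1\rightrightarrows\ell_1$ with closed graph and a continuous polynomial $f:\ell_1\to\ell_1$ with $f(0)=0$, whose derivatives of orders $1,\dots,k$ vanish on $\dom F$, such that
\begin{gather*}
\rg^qF(0,0)=1,\qquad\rg^q(F+f)(0,0)=1-\mu,\\
\lip_k^qf(0)=\big(\beta_k\|\nabla^{2k+1}f(0)\|\big)^q=\mu .
\end{gather*}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $e_0,e_1,\dots$ be the unit vectors of $\ell_1$, and let $S$ be its unit sphere. Choose a sequence $(a_n,v_n)_{n\ge1}$ in $(0,1]\times S$ with every tail dense and with $v_n\in\operatorname{span}\{e_0,\dots,e_{n-1}\}$. On the closed set
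\[
K:=\{x\in\ell_1\mid x_0=0,\ x_n\in\{0,a_n\}\text{ for all }n\ge1\},
\]
define
\[
F(x):=\sum_{n\ge1}x_n^pv_n,\qquad f(x):=\mu^p\sum_{n\ge1}x_n^pe_n .
\]
For $x,x'\in K$ we have $\sum|x_n^p-(x_n')^p|=\sum|x_n-x_n'|^p\le\|x-x'\|^p$. So, on $X:=K$, the mapping $F$ is continuous and $\lip^qf(0)\le\mu$.

Let $x\in K$, $v=F(x)$ and $\Delta:=\|w-v\|\in(0,1]$. Along a subsequence, $(a_n,v_n)\to(\Delta^q,(w-v)/\Delta)$. Since $x_n\to0$, we have $x_n=0$ for all large $n$ in this subsequence. Then $x':=x+a_ne_n\in K$ and $v':=F(x')=v+a_n^pv_n\to w$. For any $\sigma\in(0,1)$ and $\gamma=1$, inequality \eqref{desc} holds for large $n$. By Lemma~\ref{L3.1}, $\rg^qF(0,0)\ge1$.

Now suppose that $F(x)+f(x)=te_0$ with $t>0$, and put $T_n:=\sum_{l\ge n}x_l^p$. Project the equation onto the coordinates with index at least $n\ge1$. The projection of $f(x)$ has norm $\mu^pT_n$. That of $F(x)$ has norm at most $T_{n+1}$, because $v_1,\dots,v_n$ project to $0$. Also, $T_1\ge\|F(x)\|=t+\mu^pT_1$. Thus
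\[
\mu^pT_n\le T_{n+1}\le T_n,\qquad(1-\mu^p)T_1\ge t .
\]
For $\mu=1$ this is impossible, so $te_0$ is not attained. For $\mu<1$, put $C:=(1-\mu^p)^q/(1-\mu)$. The function $T\mapsto(T_n-T)^q+CT^q$ is concave on $[\mu^pT_n,T_n]$ and equals $CT_n^q$ at both endpoints. Hence
\[
x_n=(T_n-T_{n+1})^q\ge C(T_n^q-T_{n+1}^q).
\]
Summing over $n$ gives $\|x\|\ge CT_1^q\ge t^q/(1-\mu)$. In both cases, $\rg^q(F+f)(0,0)\le1-\mu$. By \eqref{old}, the three bounds on the moduli are equalities.

(ii) Put $F(x):=\emptyset$ outside $K$, and extend $f$ to $\ell_1$ by
\[
f(x):=\frac{\mu^p}{(2k)!\,\beta_k}\sum_{n\ge1}\Big(\int_0^{x_n}\xi^k(a_n-\xi)^k\,d\xi\Big)e_n .
\]
The coordinate polynomials have degree at most $2k+1$, uniformly bounded coefficients and no constant term. So $f$ is a continuous polynomial on $\ell_1$. It agrees with the previous $f$ on $K$, and its derivatives of orders $1,\dots,k$ vanish there. Moreover, $\|\nabla^{2k+1}f(0)\|=\mu^p/\beta_k$, so $\lip_k^qf(0)\le\mu$ by Lemma~\ref{L5}(i). The two moduli of regularity are the same as in (i), and \eqref{new} excludes $\lip_k^qf(0)<\mu$.
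\end{proof}

\begin{remark}
\begin{enumerate}
\item The concluding section of \cite{Cuo} asks whether \eqref{old} is sharp. By Theorem~\ref{T6.2}(i), it cannot be improved as a general inequality. For a prescribed $F$, which is the form of the question in \cite{Cuo}, the answer is negative when $X$ is normed and $q<1$, because $\lip^qf(\bx)$ is then $0$ or $+\infty$.
\item Theorem~\ref{T6.2}(ii) with $k=1$ and $\mu=1$ shows that the bound on $\nabla^3f(\bx)$ in Corollary~\ref{C5.1} is needed, and that the constant $12$ is optimal.
\item The smoothness in Lemma~\ref{L5}(ii), with $l=\lceil p\rceil-1$, cannot be weakened from $o$ to $O$. Take $\mu=1$ above, and extend $f$ from $K$ by $f(x):=\sum_n a_n^p\chi(x_n/a_n)e_n$. Here $\chi\in C^\infty(\R)$ equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,+\infty)$. The coordinate functions have uniformly bounded derivatives up to order $l$, and their $l$th derivatives are uniformly $(p-l)$-H\"older. So $f$ is $C^l$, and $\nabla^lf$ is $(p-l)$-H\"older. Its derivatives of orders $1,\dots,l$ vanish on $\dom F$, yet $F+f$ is not open at $0$.
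\end{enumerate}
\end{remark}

\section{Conclusions}\label{S7}

The H\"older Lyusternik--Graves theorem has been extended to a class of perturbations that is nontrivial in Banach spaces for every order $q$. For smooth perturbations, the number of derivatives to be dominated and the corresponding exponents have been determined. The following questions are left open.
\begin{enumerate}
\item The bound in Theorem~\ref{T4} is not claimed to be optimal when $\kappa>0$. What is the best factor in place of $q(1-\theta)^{3/2}$ in Corollary~\ref{C5.1}?
\item Let $X$ and $Y$ be finite dimensional, $q\le1/3$, and $f\in C^\infty$. Does \eqref{dom} preserve regularity of some positive order without assumption \eqref{Loj}?
\item The mapping $F$ in Theorem~\ref{T6.1} is set-valued. Is the threshold still $1/3$ for smooth single-valued $F$?
\end{enumerate}

\begin{thebibliography}{99}
\bibitem{Cuo} Cuong, N.D.: Lyusternik--Graves theorem for H\"older metric regularity. arXiv:2311.16731 (2023)
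\bibitem{DMO} Dmitruk, A.V., Milyutin, A.A., Osmolovskii, N.P.: Lyusternik's theorem and the theory of extrema. Russian Math. Surveys \textbf{35}(6), 11--51 (1980)
\bibitem{Don} Dontchev, A.L.: A proof of the Lyusternik--Graves theorem. Optimization \textbf{64}, 41--48 (2015)
\bibitem{DR} Dontchev, A.L., Rockafellar, R.T.: Implicit Functions and Solution Mappings, 2nd edn. Springer, New York (2014)
\bibitem{Eke} Ekeland, I.: On the variational principle. J. Math. Anal. Appl. \textbf{47}, 324--353 (1974)
\bibitem{FQ} Frankowska, H., Quincampoix, M.: H\"older metric regularity of set-valued maps. Math. Program. \textbf{132}, 333--354 (2012)
\bibitem{Haj} Haj{\l}asz, P.: Sobolev spaces on an arbitrary metric space. Potential Anal. \textbf{5}, 403--415 (1996)
\bibitem{HN} He, Y., Ng, K.F.: Stability of $p$-order metric regularity. Vietnam J. Math. \textbf{46}, 285--291 (2018)
\bibitem{Her} Hermite, C.: Sur la formule d'interpolation de Lagrange. J. Reine Angew. Math. \textbf{84}, 70--79 (1878)
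\bibitem{Iof13} Ioffe, A.D.: Nonlinear regularity models. Math. Program. \textbf{139}, 223--242 (2013)
\bibitem{Iof17} Ioffe, A.D.: Variational Analysis of Regular Mappings. Springer, Cham (2017)
\bibitem{Kuo} Kuo, T.-C.: On $C^0$-sufficiency of jets of potential functions. Topology \textbf{8}, 167--171 (1969)
\bibitem{Kup} Kupka, I.: Counterexample to the Morse--Sard theorem in the case of infinite-dimensional manifolds. Proc. Amer. Math. Soc. \textbf{16}, 954--957 (1965)
\bibitem{Loj} {\L}ojasiewicz, S.: Ensembles semi-analytiques. IHES notes (1965)
\bibitem{Rou} Roubal, T.: Anisotropic higher-order semiregularity of degenerate generalized equations. arXiv:2607.29114 (2026)
\bibitem{Ude} Uderzo, A.: On mappings covering at a nonlinear rate and their perturbation stability. Nonlinear Anal. \textbf{75}, 1602--1616 (2012)
\bibitem{Whi} Whitney, H.: A function not constant on a connected set of critical points. Duke Math. J. \textbf{1}, 514--517 (1935)
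\end{thebibliography}

\end{document}
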